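# How much can a stepped wedge trial reveal about the distribution of treatment effects?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stepped wedge trial, every cluster is observed before and after a randomly timed switch to treatment. Model-robust theory for these trials covers average effects, whereas questions about the spread of effects, or the fraction of clusters harmed, are answered by trusting a random-effects model. We show that the whole distribution of cluster-specific effects can be estimated without such a model, and we determine how accurately. Suppose that outcomes are bounded and that each cluster has its own time-constant effect, which may depend in any way on an unrestricted untreated trajectory. With $I$ clusters and $J\le I$ sequences, the minimax risk in Wasserstein distance has the exact order $1/\{K\log(eJ/K)\}$, where $K=\min(J,\log I)$. The same rate governs the fraction harmed when the effects have a bounded density. The optimal estimator uses a complex-valued contrast whose error is removed exactly by the randomization. When $J$ grows as a power of $I$, the risk has order $(\log I)^{-2}$ for constant effects, $(\log I)^{-1}$ for duration-specific effects, and $1$ for period-specific effects. Finally, two individuals per cluster-period identify as many moments as a census, even when outcomes are binary.

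## 1. Introduction

Stepped wedge cluster randomized trials (SW-CRTs) introduce an intervention to all participating clusters, in an order decided at random. A health system that is considering the intervention needs more than its average effect. A modest average may reflect a modest benefit everywhere, or a large benefit in some hospitals and harm in others. A parallel-arm trial cannot in general tell these apart, because it reveals only the marginal distribution of each potential outcome (Heckman, Smith and Clements, 1997; Hoshino, 2026).

SW-CRTs appear better placed, since each cluster experiences both conditions. The customary analysis adds a normal random treatment effect to a mixed model (Hughes, Granston and Heagerty, 2015; Hemming, Taljaard and Forbes, 2018). However, a cluster can change over time for reasons unrelated to treatment, and the model separates the two kinds of change through its assumed correlation structure. For average effects, Wang, Wang and Li (2024) proved that such assumptions are dispensable. A linear mixed model is consistent once its *treatment effect structure*, the way the effect depends on calendar and exposure time, is correct. Later work has added informative cluster sizes, machine learning and fixed effects (Fang et al., 2025; Lyu and Wang, 2026; Lee and Li, 2026), again for averages. We ask whether the treatment effect structure is also all that is needed to learn the *distribution* of effects.

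The closest results concern random coefficient models. Arellano and Bonhomme (2012) and Botosaru and Liu (2025) identify effect distributions in panels by restricting the dependence of the errors. Without such restrictions, a discrete regressor identifies only finitely many moments (Hermann and Holzmann, 2021). Botosaru and Powell (2026) give the general criterion for short panels. Applied to our setting, it yields $J-1$ moments when effects are constant in time and cluster-period means are observed exactly. Minimax rates are known for cross-sectional models with continuous regressors (Holzmann and Meister, 2020; Gaillac and Gautier, 2022). We are not aware of an optimal rate for the distribution of these effects under randomized timing. The moment count does not supply one, since the attainable error can be of much larger order than $1/J$.

Our contributions are three-fold. First, and mainly, we find the minimax rate under the constant structure, up to universal constants and simultaneously for all $J\le I$ (Theorem 1). We also give a finite-sample confidence interval for the fraction harmed (Corollary 1). Second, we determine what survives under the other structures of Wang, Wang and Li (Theorem 2). Third, we find exactly which moments are identified when only a few individuals are sampled in each cluster-period (Theorem 3).

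## 2. Notation and assumptions

There are $I\ge3$ clusters and periods $j=1,\dots,J$, with $J\ge2$. Cluster $i$ starts treatment in period $Z_i\in\{1,\dots,J\}$. Let $\mu_{ij}(z)$ be its mean potential outcome in period $j$ if treatment starts in period $z\le j$, and let $U_{ij}$ be its mean outcome if it is still untreated. The realized mean $\mu_{ij}$ equals $\mu_{ij}(Z_i)$ if $Z_i\le j$, and $U_{ij}$ otherwise. Write $\boldsymbol\mu_i=(\mu_{i1},\dots,\mu_{iJ})$, and let $\boldsymbol W_i$ collect the potential means and any other features of the cluster.

**A1.** (*Super-population sampling*) The clusters are independent and identically distributed, and all outcomes lie in $[0,1]$.

**A2.** (*Staggered randomization*) $Z_i$ is uniform on $\{1,\dots,J\}$ and independent of $\boldsymbol W_i$.

**A3.** (*Measurement*) We observe $Z_i$ and one of the following.

- (a) *Cohort design.* The vector $\boldsymbol\mu_i$ itself.
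- (b) *Cross-sectional design.* Outcomes $Y_{ijk}$ for $j\le J$ and $k\le n$. Given $(\boldsymbol W_i,Z_i)$, they are independent, and $Y_{ijk}$ has mean $\mu_{ij}$.

Case (a) describes a closed cohort that is itself the population of interest. It includes individually randomized rollouts, in which a cluster is one person. Case (b) describes random sampling from a large source population. Its sampling errors may have any distribution and may depend on treatment, as they do for binary outcomes. Nothing is assumed about the trend, smoothness or serial dependence of $(U_{i1},\dots,U_{iJ})$.

We write $\mathrm i=\sqrt{-1}$. The letters $c$ and $C$ denote positive constants, which are universal unless a subscript indicates otherwise.

## 3. Distributional estimands for stepped wedge designs

The effect of $d$ periods of exposure on cluster $i$ in period $j$ is
$$\Delta_{ij}(d)=\mu_{ij}(j-d+1)-U_{ij},\qquad 1\le d\le j\le J.$$
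Wang, Wang and Li (2024) place one of four structures on its expectation. To study its distribution, we impose the same structures within each cluster, which is a stronger requirement.

The *constant* structure is $\Delta_{ij}(d)=\tau_i$, as in the usual model with a random treatment effect. The *duration-specific* structure is $\Delta_{ij}(d)=\tau_i(d)$, so that each cluster has its own arbitrary learning curve. The *period-specific* structure is $\Delta_{ij}(d)=\tau_{ij}$. The *saturated* structure imposes nothing. In every case the effects may depend arbitrarily on the untreated trajectory.

The estimand is the distribution $G$ of $\tau_i$, of $\tau_i(d)$, or of $\Delta_{ij}(d)$ for a given cell. Errors are measured by the Wasserstein distance $W_1$, the area between two distribution functions. Equivalently, $W_1(G,G')$ is the supremum of $\int f\,d(G-G')$ over 1-Lipschitz functions $f$. The minimax risk is
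$$\mathcal R=\inf_{\widehat G}\ \sup\ E\,W_1(\widehat G,G),$$
where the supremum covers all distributions that satisfy A1–A3 and the given structure. Table 1 summarizes two regimes.

**Table 1.** Order of $\mathcal R$ in the cohort design, for fixed $d$ and fixed $a>0$.

| Treatment effect structure | $J$ fixed, $I\to\infty$ | $I^{a}\le J\le I$ |
|---|---|---|
| Constant | $1/J$ | $(\log I)^{-2}$ |
| Duration-specific | $1/J$ | $(\log I)^{-1}$ |
| Period-specific or saturated | $1$ | $1$ |

**Remark 1.** The standard mixed model is not robust even for the variance of $G$. Let $x_i=(1\{Z_i\le j\})_{j\le J}$. Consider a Gaussian working model for $\boldsymbol\mu_i$ with period effects, a constant treatment coefficient, and covariance $V+\nu x_ix_i^\top$, where $V$ is exchangeable. Let $\Gamma$ be the part of $E(x_ix_i^\top)$ orthogonal to the exchangeable matrices in the trace inner product. It is nonzero because $E(x_ix_i^\top)$ has a nonconstant diagonal.

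Suppose that treatment has no effect and that $\operatorname{Cov}(\boldsymbol\mu_i)=V_0+\epsilon V_0\Gamma V_0$, with $V_0$ exchangeable and positive definite and $\epsilon>0$ small. Subject to $\nu=0$, the expected log-likelihood is maximized at the true mean and $V=V_0$. Its derivative in $\nu$ at that point is $\epsilon\operatorname{tr}(\Gamma^2)/2>0$. The model therefore reports heterogeneity where there is none.

## 4. Model-robust inference under the constant treatment effect structure

Under the constant structure,
$$\mu_{ij}=U_{ij}+\tau_i1\{Z_i\le j\}.\tag{1}$$
A real-valued estimate of $\tau_i$ carries an error with a positive mean square, which distorts the distribution of the estimates. A complex-valued error $\varepsilon$, in contrast, can satisfy $E\varepsilon=E\varepsilon^2=\dots=0$. Stefanski (1989) used this fact with simulated normal noise. Here the randomization itself produces such an error.

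For an integer $L\ge1$, put $b_l=1-l/(L+1)$ and $s_L=\sum_{l=1}^Lb_l/l$. For $y\in\mathbb R^J$, with $y_0=0$, define
$$\kappa(\theta)=\frac1{s_L}\sum_{l=1}^L\frac{b_l}{l}e^{\mathrm il\theta},\qquad Q_z(y)=\sum_{j=1}^J\kappa\Big\{\frac{2\pi(z-j)}J\Big\}(y_j-y_{j-1}).$$
Lemma 2 shows that, for every polynomial $p$ of degree less than $J/L$,
$$E\big[p\{Q_{Z_i}(\boldsymbol\mu_i)\}\mid\boldsymbol W_i\big]=p(\tau_i).\tag{2}$$
It also shows that the imaginary part of $Q_z$ is at most $C/\log(L+1)$. This controls the variance, because a polynomial that is bounded on a real interval grows only as its argument leaves that interval. The choice of $L$ thus trades degree against variance.

Let $T_m$ be the Chebyshev polynomial, $T_m(\cos\theta)=\cos m\theta$, and let $t_m(G)=\int T_m(x/10)\,dG(x)$.

- In the cohort design, set $\Psi_{im}=T_m\{Q_{Z_i}(\boldsymbol\mu_i)/10\}$.
- In the cross-sectional design, compute $X_{ik}=Q_{Z_i}(Y_{i1k},\dots,Y_{iJk})/10$ for $k\le n$. Obtain $\Psi_{im}$ from $T_m(x)$ by replacing each power $x^q$ by the average of $\prod_{k\in S}X_{ik}$ over all sets $S$ of size $q$.

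The estimator $\widehat G$ is a distribution on $[-1,1]$ that minimizes the convex criterion
$$\sum_{m=1}^M\frac{\{t_m(G)-\widehat t_m\}^2}{m^2},\qquad \widehat t_m=\frac1I\sum_{i=1}^I\operatorname{Re}\Psi_{im}.\tag{3}$$
Define
$$K=\min(J,\log I),\qquad\lambda=\log(eJ/K).$$
We take $M=\lfloor K\lambda/100\rfloor$ and $L=\lfloor(J-1)/M\rfloor$. If $M=0$, any $\widehat G$ will do. The numerical constants are chosen for convenience in the proof.

**Theorem 1.** *Assume A1–A3, the constant structure, and $J\le I$. In the cross-sectional design, assume also that $n\ge K\lambda^2$. Then*
$$\frac{c}{K\log(eJ/K)}\ \le\ \mathcal R\ \le\ \sup E\,W_1(\widehat G,G)\ \le\ \frac{C}{K\log(eJ/K)}.$$
*The lower bound holds for every $n$, and already for binary outcomes.*

Theorem 1 shows that the treatment effect structure and the randomization suffice. The distribution of effects can be estimated with uniformly vanishing error if and only if both $I$ and $J$ grow. While $J\le\log I$, the risk has order $1/J$, and further clusters do not improve this order. Beyond that point, further sequences help only logarithmically. Once $J\ge(\log I)^{1+a}$ for a fixed $a>0$, the risk has order $1/(\log I\,\log J)$.

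The lower bound rests on an integer random walk with two opposing properties. The parity of each step is a fair coin, independent of all the other steps. Yet the walk stays within $CK\lambda$ of the origin for all $J$ steps, except with probability of order $1/I$. We take the effect to be the rescaled endpoint of the walk, and arrange that each treatment sequence hides one step. Even and odd endpoints then produce nearly the same data.

**Corollary 1.** *Under the conditions of Theorem 1, the following hold for the fraction $P(\tau_i<0)$.*

*(a) For each $\alpha\in(0,1)$, there is a confidence interval with coverage at least $1-\alpha$ for every $G$. Its expected length is at most $C_\alpha B/(K\lambda)$ whenever $G$ has a density bounded by $B$.*

*(b) Over effect distributions with a density bounded by $B\ge6$, the minimax mean absolute error lies between $c/(K\lambda)$ and $CB/(K\lambda)$.*

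The density bound affects only the length of the interval. It is needed neither for coverage nor for computation.

**Remark 2.** Our proofs also apply when exactly $I/J$ clusters are allocated to each sequence. For unequal probabilities $\pi_z$, weight cluster $i$ by $1/(J\pi_{Z_i})$. The upper bounds then hold with constants that depend on the largest weight. The lower bounds hold for every allocation, because they are proved sequence by sequence.

## 5. Model-robust inference under time-varying treatment effect structures

Under the duration-specific structure, later outcomes contain different effects, so (2) is unavailable. We instead use one treated period and earlier untreated periods. Fix $d$, and let $J_d=\lfloor J/d\rfloor$. For $s\ge0$ and $0<\gamma\le1$, define
$$V_i(s)=J\gamma\sum_{b=1}^{J_d}1\{Z_i=(b-1)d+1\}\,e^{-s\mu_{i,bd}}\prod_{b'<b}\big(1-\gamma e^{-s\mu_{i,b'd}}\big).$$
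Averaging over $Z_i$ gives a telescoping sum:
$$E\{V_i(s)\mid\boldsymbol W_i\}=e^{-s\tau_i(d)}\Big\{1-\prod_{b=1}^{J_d}\big(1-\gamma e^{-sU_{i,bd}}\big)\Big\}.\tag{4}$$
The sample mean of $V_i(s)$ therefore estimates the Laplace transform of $G$, with a bias that decays geometrically in $J_d$. We estimate $G$ by matching this transform on a grid.

**Theorem 2.** *Assume A1–A3, the cohort design, and $d\le J\le I$.*

*(a) Under the duration-specific structure, the minimax risk for the distribution of $\tau_i(d)$ satisfies*
$$c\max\Big\{\frac1J,\frac1{\log I}\Big\}\le\mathcal R\le C_d\max\Big\{\frac1J,\frac{\log(e\log I/\log J)}{\log I}\Big\}.$$

*(b) Under the period-specific or saturated structure, $\mathcal R\ge1/2$ for every cell.*

The bounds in (a) agree in order when $J\le\log I/\log\log I$ and when $J\ge I^a$. Elsewhere they differ by at most a factor of order $\log\log I$.

Theorem 2 separates the two time axes. For average effects, dependence on either axis can be handled by adding parameters. For distributions, arbitrary dependence on exposure time slows estimation, whereas arbitrary dependence on calendar time prevents it.

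## 6. Generalizations to trials with few individuals per cluster-period

When $n$ is small, sampling error cannot be absorbed into $U_{ij}$, because its distribution changes with treatment. Moreover, with binary outcomes, $\mu_{ij}^m$ has no unbiased estimator for $m>n$. One might therefore expect $n$ to cap the number of identified moments. The next result shows that it does not.

**Theorem 3.** *Assume A1–A3 and the constant structure. Let $m^*=J-1$ in the cohort design and in the cross-sectional design with $n\ge2$. Let $m^*=\lfloor J/2\rfloor$ when $n=1$.*

*(a) For each $m\le m^*$, there is a bounded function of the data from cluster $i$ whose conditional mean given $\boldsymbol W_i$ is $\tau_i^m$.*

*(b) For each $m>m^*$, the moment $E(\tau_i^m)$ is not identified.*

The count for the cohort design is that of Botosaru and Powell (2026), and the cross-sectional cases are the new part. For fixed $J$, the sample mean of the function in (a) is unbiased and asymptotically normal at rate $I^{-1/2}$, and its sample variance supplies a consistent standard error. Together with Lemmas 1 and 4, this shows that the limiting risk as $I\to\infty$ has order $1/J$ for every $n\ge1$.

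In particular, three sequences and two individuals per cluster-period identify the variance of the treatment effect. With four sequences and any $n$, the cluster-period sample means satisfy
$$E(\tau^2)=E(\bar Y_1\bar Y_2\mid Z=1)-E(\bar Y_1\bar Y_2\mid Z=2)-E(\bar Y_2\bar Y_3\mid Z=3)+E(\bar Y_2\bar Y_3\mid Z=4).$$
Indeed, the first two terms give $E\{\tau(U_2+\tau)\}$ and the last two give $-E(\tau U_2)$. Subtracting the squared average effect yields a model-robust replacement for the variance component in Remark 1.

## 7. Discussion

Random timing carries information about treatment effect heterogeneity that a parallel-arm trial lacks, and no model for the untreated outcomes is needed to extract it. As with averages, the treatment effect structure is the assumption that matters. The number of sequences also takes on a new role in design, since it limits the resolution at which the effect distribution can be seen.

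The rates for the whole distribution are logarithmic in $I$, and Theorem 1 shows that no method avoids this. A trial with few clusters should therefore aim at low-order moments. Finer features are realistic targets only in large rollouts.

Several questions remain. We have not closed the $\log\log I$ gap in Theorem 2(a), nor found the finite-sample rate for all $n<K\lambda^2$. Our results concern bounded outcomes and additive effects. We have not studied tuning or numerical performance.

## Supplementary Material

We drop the cluster index when it is not needed.

### A. Lemmas

We repeatedly use Le Cam's two-point bound. Suppose that two admissible distributions have targets at distance at least $h$, and that the laws of their data are at total variation distance at most $\delta$. Then every estimator has risk at least $h(1-\delta)/2$ under one of them.

**Lemma 1** (Musco et al., 2024). *Let $G$ and $G'$ be distributions on $[-R,R]$, and let $\delta_m=\int T_m(x/R)\,d(G-G')$. For $M\ge1$,*
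$$W_1(G,G')\le CR\Big\{\frac1M+\Big(\sum_{m=1}^M\frac{\delta_m^2}{m^2}\Big)^{1/2}\Big\}.$$

*Proof.* Let $f$ be 1-Lipschitz. Then $f(R\cos\theta)=\sum_ma_m\cos m\theta$ is $R$-Lipschitz, so $\sum m^2a_m^2\le2R^2$. Convolution with the Jackson kernel gives a cosine polynomial of degree at most $M$ within $CR/M$ of this function. Its coefficients are bounded in modulus by $|a_m|$. Now apply the Cauchy–Schwarz inequality. ∎

**Lemma 2.** *Under (1) and A2, identity (2) holds. Also $s_L\ge\max\{1,\log(L+1)\}/2$, and for all $z$ and all $y\in[0,1]^J$,*
$$|\operatorname{Re}Q_z(y)|\le5,\qquad|\operatorname{Im}Q_z(y)|\le3\pi/s_L.$$

*Proof.* Put $\omega=e^{2\pi\mathrm i/J}$ and $U_0=0$. By (1), $\mu_j-\mu_{j-1}=U_j-U_{j-1}+\tau1\{j=Z\}$. Since $\kappa(0)=1$,
$$Q_Z(\boldsymbol\mu)=\tau+\sum_{l=1}^Lc_l\,\omega^{lZ},$$
where the $c_l$ depend only on $U_1,\dots,U_J$. If $p$ has degree $m<J/L$, then $p\{Q_Z(\boldsymbol\mu)\}-p(\tau)$ is a linear combination of the $\omega^{qZ}$ with $1\le q\le mL<J$. Its coefficients are functions of $\boldsymbol W$, and each $\omega^{qZ}$ has mean zero by A2. This proves (2).

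Next, $s_L=\sum_{l=1}^L1/(l+1)\ge\frac12\sum_{l=1}^L1/l$, which gives the bound on $s_L$.

By summation by parts, $|\operatorname{Re}Q_z(y)|$ is at most $\sup|\operatorname{Re}\kappa|$ plus the total variation of $\operatorname{Re}\kappa$ over one period. The same holds for the imaginary parts. On $(0,\pi]$,
$$-s_L(\operatorname{Re}\kappa)'(\theta)=\sum_{l=1}^Lb_l\sin l\theta=\frac{(L+1)\sin\theta-\sin(L+1)\theta}{4(L+1)\sin^2(\theta/2)}\ge0.$$
Thus $\operatorname{Re}\kappa$ is even, monotone on $[0,\pi]$ and bounded by 1, so its variation is at most 4.

Finally, $(\operatorname{Im}\kappa)'=(\Phi-1)/(2s_L)$, where $\Phi=1+2\sum_lb_l\cos l\theta$ is the Fejér kernel. Since $\Phi\ge0$ and its integral over a period is $2\pi$, the variation of $\operatorname{Im}\kappa$ is at most $2\pi/s_L$. Since $\operatorname{Im}\kappa$ is periodic and vanishes at 0, its modulus is at most $\pi/s_L$. ∎

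**Lemma 3.** *Let $X=Q_Z(\boldsymbol\mu)/10$. In the cross-sectional design, for $1\le m\le n$, we have $E(\Psi_m\mid\boldsymbol W,Z)=T_m(X)$ and*
$$E(|\Psi_m|^2\mid\boldsymbol W,Z)\le\exp\Big\{\frac{12m}{\log(L+1)}+\frac{2000m^2}n\Big\}.$$
*In the cohort design, this holds for all $m$ without the second term in the exponent.*

*Proof.* We first show that
$$|T_m(x+w)|\le e^{3m|w|}\qquad\text{for }x\in[-\tfrac12,\tfrac12],\ w\in\mathbb C.\tag{5}$$
Write $x+w=\cos(\alpha+\mathrm i\beta)$ with $\alpha,\beta$ real, so that $|T_m(x+w)|\le e^{m|\beta|}$. If $|w|\le1/4$, the real part gives $|\cos\alpha|\le3/4$. The imaginary part gives $|\sin\alpha\sinh\beta|\le|w|$, and hence $|\beta|\le2|w|$. If $|w|>1/4$, then $|\beta|\le|\sinh\beta|\le|x+w|\le3|w|$. This proves (5).

By Lemma 2, $|\operatorname{Re}X|\le1/2$ and $|\operatorname{Im}X|\le2/\log(L+1)$. With (5), this settles the cohort design.

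In the cross-sectional design, condition on $(\boldsymbol W,Z)$. The errors $\varepsilon_k=X_k-X$ are independent and have mean zero. By Lemma 2, $E|\varepsilon_k|^2\le E|X_k|^2\le(25+36\pi^2)/100<4$. Let $e_q$ be the average of $\prod_{k\in S}\varepsilon_k$ over the sets $S$ of size $q$, with $e_0=1$. Expanding the products that define $\Psi_m$ gives
$$\Psi_m=\sum_{q=0}^m\frac{T_m^{(q)}(X)}{q!}\,e_q.$$
The $e_q$ are orthogonal. For $q\ge1$ they have mean zero, and $E|e_q|^2\le4^q/\binom nq\le(4q/n)^q$. Cauchy's estimate on a circle of radius $q/m$, together with (5), gives
$$|T_m^{(q)}(X)|/q!\le(m/q)^q\exp(3m|\operatorname{Im}X|+3q).$$
Since $q^q\ge q!$, we obtain $E|\Psi_m|^2\le e^{6m|\operatorname{Im}X|}\sum_q(4e^6m^2/n)^q/q!$. Finally, $4e^6<2000$. ∎

Call a random vector $\xi\in\mathbb Z^J$ *parity-blind* if, for each $z$, the parity of $\xi_z$ is a fair coin independent of $(\xi_{z'})_{z'\ne z}$. Write $S_j=\xi_1+\dots+\xi_j$. The next lemma adapts the classical construction of distinct measures with equal projections; see Rényi (1952).

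**Lemma 4.** *Suppose that $\xi$ is parity-blind and that $P(\max_j|S_j|>N)\le1/(8I)$ for an integer $N\ge1$. Then $\mathcal R\ge1/(16N)$ under the constant structure, in both designs. In particular, $\mathcal R\ge1/(16J)$ for every $I$.*

*Proof.* For $0<h\le1/(4N)$, set $U_j=1/2-hS_j$ and $\tau=hS_J$. When $Z=z$,
$$\mu_j=\tfrac12-hS_j\quad(j<z),\qquad\mu_j=\tfrac12+h(S_J-S_j)\quad(j\ge z).$$
Neither expression involves $\xi_z$. Hence the parity of $S_J$ is a fair coin independent of $(Z,\boldsymbol\mu)$. Let $P_0$ and $P_1$ be the laws obtained by conditioning on $S_J$ being even and odd. They give the same law to $(Z,\boldsymbol\mu)$.

Let $\bar P_0$ and $\bar P_1$ be obtained by conditioning further on $\max_j|S_j|\le N$. Under these laws, every $U_j$ and $U_j+\tau$ lies in $[0,1]$. The further conditioning moves each law by at most $1/(4I)$ in total variation. The two laws of the cohort data from $I$ clusters are therefore at distance at most $1/2$. Drawing Bernoulli outcomes with means $\mu_{ij}$ cannot increase this distance.

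The two effect distributions are supported on the even and the odd multiples of $h$, so their $W_1$ distance is at least $h$. Take $h=1/(4N)$ and apply the two-point bound. For the last claim, let the $\xi_z$ be independent fair bits and let $N=J$. ∎

The next two lemmas construct a parity-blind walk with a much smaller range. We use a damped form of the Butterworth filter (Herley and Vetterli, 1993), and the binary tree used for private partial sums (Dwork et al., 2010; Chan, Shi and Song, 2011).

**Lemma 5.** *Let $r\ge1$ be odd and let $\eta=1/(10r)$. There is a real sequence $g$ on $\mathbb Z$, with $g(1-v)=g(v)$, such that $H(\theta)=\sum_vg(v)e^{\mathrm i(v-1/2)\theta}$ converges absolutely for $|\operatorname{Im}\theta|\le\eta$. Moreover, $A(\theta)=|H(\theta)|^2+|H(\theta+\pi)|^2$ satisfies*
$$A(\theta)\le\exp(8e^{-r})\ \text{ if }|\operatorname{Im}\theta|\le\eta,\qquad A(\theta)\ge\exp(-8e^{-r})\ \text{ if }\theta\in[-1,1].$$

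*Proof.* Put $\alpha=\cos(\theta/2)$, $\beta=\sin(\theta/2)$ and $w=(\beta/\alpha)^{2r}$. Let $\theta=x+\mathrm iy$ with $|x|\le\pi/2$ and $|y|\le\eta$. Then $\alpha\neq0$ and
$$\frac\beta\alpha=\frac{\sin x+\mathrm i\sinh y}{\cos x+\cosh y}.$$
There are two cases.

- If $|x|\le1$, then $|\beta/\alpha|^2\le(\sin^21+\sinh^20.1)/(1+\cos1)^2<1/e$. Hence $|w|\le e^{-r}$.
- If $1\le|x|\le\pi/2$, then $|\arg w|\le2r\sinh\eta/\sin1<\pi/3$. Hence $\operatorname{Re}w\ge|w|/2$.

In both cases $1+w\ne0$. The $\pi$-periodic function $\alpha^{2r}+\beta^{2r}$ therefore has no zero in a strip slightly wider than $|\operatorname{Im}\theta|\le\eta$. On this wider strip define
$$H(\theta)=\frac{\alpha^r(\alpha^{2r}-\beta^{2r})}{(\alpha^{2r}+\beta^{2r})^{3/2}},$$
taking the branch of the denominator that is positive on $\mathbb R$.

The function $H$ is analytic, even and real on $\mathbb R$, and $H(\theta+2\pi)=-H(\theta)$. Thus $e^{\mathrm i\theta/2}H(\theta)$ is $2\pi$-periodic, and its Fourier series converges absolutely for $|\operatorname{Im}\theta|\le\eta$. Its coefficients
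$$g(v)=\frac1{2\pi}\int_{-\pi}^\pi H(\theta)\cos\{(v-\tfrac12)\theta\}\,d\theta$$
are real and satisfy $g(1-v)=g(v)$.

The function $A$ is $\pi$-periodic, and for $|x|\le\pi/2$,
$$A=\frac{1+|w|}{|1+w|}\cdot\frac{|1-w|^2}{|1+w|^2}.$$
In the first case, $|\log A|\le|w|-5\log(1-|w|)\le8e^{-r}$. In the second case, put $u=|w|/|1+w|^2$. The first factor is at most $(1+u)^{1/2}$ and the second is at most $1-2u$, so $A\le1$. ∎

**Lemma 6.** *If $\log I<J\le I$, there is a parity-blind $\xi$ that satisfies the condition of Lemma 4 with $N\le CK\lambda$.*

*Proof.* Here $K=\log I$. Let $r$ be the least odd integer with $r\ge\lambda$, so that $r\le3\lambda$. Take $g$, $H$, $A$ and $\eta$ from Lemma 5. For a real, finitely supported function $\phi$ on $\mathbb Z^J$, chosen below, set
$$\psi(v)=\sum_{m\in\mathbb Z^J}\phi(m)\prod_{z=1}^Jg(v_z-2m_z),\qquad P(\xi=v)=\frac{\psi(v)^2}{\|\psi\|_2^2}.$$

*Step 1: parity.* For integers $a$ and $a'$,
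$$\sum_{u\in\mathbb Z}(-1)^ug(u-2a)g(u-2a')=0.$$
Indeed, the substitution $u\mapsto1+2a+2a'-u$ exchanges the two factors $g$ and reverses the sign. With the other coordinates fixed, $\psi$ is a linear combination of the sequences $v_z\mapsto g(v_z-2a)$. Hence $\sum_{v_z}(-1)^{v_z}\psi(v)^2=0$, and $\xi$ is parity-blind for every choice of $\phi$.

*Step 2: exponential moments.* Let $\widehat\phi(\vartheta)=\sum_m\phi(m)e^{\mathrm im\cdot\vartheta}$. Then
$$\sum_v\psi(v)e^{\mathrm i(v-\mathbf 1/2)\cdot\theta}=\widehat\phi(2\theta)\prod_zH(\theta_z).$$
Take $y\in[-\eta,\eta]^J$ and apply Parseval's identity at $\theta=x+\mathrm iy$. Since $\widehat\phi(2\theta)$ is $\pi$-periodic in each coordinate, we may combine the points $x_z$ and $x_z+\pi$. With $\vartheta=2x$, this gives
$$\sum_v\psi(v)^2e^{-2y\cdot(v-\mathbf 1/2)}=\frac1{(4\pi)^J}\int_{[-\pi,\pi]^J}|\widehat\phi(\vartheta+2\mathrm iy)|^2\prod_zA(\vartheta_z/2+\mathrm iy_z)\,d\vartheta.$$

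By Lemma 5 and Parseval's identity for $\phi$, the right side is at most
$$2^{-J}\exp(8Je^{-r})\sum_m\phi(m)^2e^{-4y\cdot m}.$$
At $y=0$, it is at least $2^{-J}\exp(-8Je^{-r})\|\phi\|_2^2\,P(\max_z|\Theta_z|\le2)$, where $\Theta$ has density proportional to $|\widehat\phi|^2$ on $[-\pi,\pi]^J$. Let $\chi$ have probability mass function $\phi^2/\|\phi\|_2^2$. Dividing the two bounds gives
$$Ee^{-2y\cdot(\xi-\mathbf 1/2)}\le\frac{\exp(16Je^{-r})\,Ee^{-4y\cdot\chi}}{P(\max_z|\Theta_z|\le2)}.\tag{6}$$
Step 3 shows that the denominator is positive, and hence also that $\psi\neq0$.

*Step 3: choice of $\phi$.* Let $D\ge2$ be the number of binary digits of $J$, and let $p=D^2$. Let $z^-$ be obtained from $z$ by changing its lowest binary 1 to 0. With $\vartheta_0=0$, define $\phi$ by
$$\widehat\phi(\vartheta)=\prod_{z=1}^J\{1+\cos(\vartheta_z-\vartheta_{z^-})\}^p.$$
The map $\vartheta\mapsto(\vartheta_z-\vartheta_{z^-})_z$ has a triangular integer matrix with unit diagonal. It therefore preserves the uniform measure on the torus, and its transpose is a bijection of $\mathbb Z^J$.

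It follows that the differences $\Theta_z-\Theta_{z^-}$, reduced to $(-\pi,\pi)$, are independent with density proportional to $\cos^{4p}(t/2)$. This density is even, and its negative logarithm has second derivative at least $p$. By the inequality of Brascamp and Lieb (1976), any density on an interval with the latter property has variance at most $1/p$. Applying this to every exponential tilt shows that each difference has moment generating function at most $e^{s^2/(2p)}$.

Modulo $2\pi$, each $\Theta_z$ is a sum of at most $D$ differences. The Chernoff bound then gives
$$P(\max_z|\Theta_z|>2)\le2Je^{-2p/D}\le2(2e^{-2})^D\le1/2.\tag{7}$$

Next, $(1+\cos t)^p=2^{-p}\sum_a\binom{2p}{p+a}e^{\mathrm iat}$. Hence $\chi=\sum_z\zeta_z(\mathbf e_z-\mathbf e_{z^-})$, where the $\mathbf e_z$ are the coordinate vectors, $\mathbf e_0=0$, and the $\zeta_z$ are independent with
$$P(\zeta_z=a)=\binom{2p}{p+a}\binom{2p}{p-a}\Big/\binom{4p}{2p}.$$
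This is a centered hypergeometric law with $2p$ draws. Hoeffding's (1963) bound for sampling without replacement gives $Ee^{s\zeta_z}\le e^{ps^2/4}$.

In $\chi_1+\dots+\chi_j$, the coefficient of $\zeta_z$ is $1\{z\le j\}-1\{1\le z^-\le j\}$. It is nonzero only if $z$ is a power of 2, or if the dyadic interval $(z^-,z]$ contains $j+1$. Each case occurs for at most $D$ values of $z$. Therefore
$$Ee^{\pm4\eta(\chi_1+\dots+\chi_j)}\le\exp(8D^3\eta^2).\tag{8}$$

*Step 4: conclusion.* Apply (6) with $y=\mp\eta(\mathbf e_1+\dots+\mathbf e_j)$. By (7) and (8),
$$Ee^{\pm2\eta(S_j-j/2)}\le2\exp(16Je^{-r}+8D^3\eta^2).$$
We have $Je^{-r}\le Je^{-\lambda}\le K$. Also $D\le C(\lambda+\log K)$ and $1\le\lambda\le1+\log I\le2K$. Thus
$$D^3\eta^2\le D^3/\lambda^2\le C(\lambda+\log^3K)\le CK.$$

Now subtract 1 from $\xi_z$ for every even $z$. The vector remains parity-blind, and its new partial sums are within $1/2$ of the old $S_j-j/2$. For the new vector, Markov's inequality gives
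$$P(\max_j|S_j|>N)\le4J\exp\{CK-2\eta(N-1/2)\}.$$
Since $\log(32IJ)\le CK$ and $1/\eta\le30\lambda$, this is at most $1/(8I)$ for some integer $N\le CK\lambda$. ∎

A polynomial is *multi-affine* if it has degree at most one in each variable.

**Lemma 7.** *Partition $\{1,\dots,q\}$ into $m$ consecutive blocks, all of size 2 except at most one of size 1. For $t=0,\dots,m$, let $y^{(t)}_a=u_a$ if $a$ lies in the first $t$ blocks, and let $y^{(t)}_a=u_a+\tau$ otherwise. There are multi-affine polynomials $f_0,\dots,f_m$ such that*
$$\sum_{t=0}^mf_t(y^{(t)})=\tau^m\qquad\text{for all }u\in\mathbb R^q,\ \tau\in\mathbb R.$$

*Proof.* We use induction on $m$, the case $m=0$ being trivial. Call a function of $(u,\tau)$ *representable* if it equals $\sum_tf_t(y^{(t)})$ for some multi-affine $f_t$. Representable functions form a vector space.

In each case below, we delete some variables and apply the induction hypothesis to the remaining $m-1$ blocks. We then multiply by a linear function of the deleted variables, which preserves multi-affinity.

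1. Delete the first block and use the patterns $t\ge1$. In these patterns $y_1=u_1$, so $\tau^{m-1}u_1$ is representable.
2. Delete the last block and use the patterns $t\le m-1$. In these patterns $y_q=u_q+\tau$, so $\tau^{m-1}(u_q+\tau)$ is representable.
3. Suppose that $\{a,a+1\}$ is block $b$. Delete it and use the patterns $t\ne b$. Since $y_{a+1}-y_a=u_{a+1}-u_a$, the function $\tau^{m-1}(u_{a+1}-u_a)$ is representable.
4. Suppose that $a$ ends block $b$ and $a+1$ begins block $b+1$. Delete both variables, merge the rest of these two blocks, and use the patterns $t\ne b$. The merged block has size 2, or size 1 if one of the two blocks had size 1. Again $y_{a+1}-y_a=u_{a+1}-u_a$ in the patterns used, so $\tau^{m-1}(u_{a+1}-u_a)$ is representable.

The lemma follows from $\tau=(u_q+\tau)-u_1-\sum_{a<q}(u_{a+1}-u_a)$. ∎

### B. Proofs of the main results

#### B.1 Proof of Theorem 1

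*Lower bound.* If $J\le\log I$, then $K\lambda=J$, and the last claim of Lemma 4 applies. Otherwise, combine Lemmas 4 and 6.

*Upper bound.* If $M=0$, then $K\lambda<100$, and the trivial bound $W_1\le2$ suffices. Suppose that $M\ge1$. Since $K\lambda\le J$, we have $L\ge1$ and $ML<J$. In the cross-sectional design, we also have $M\le n$. Furthermore,
$$L+1\ge J/M\ge100e^{\lambda-1}/\lambda\ge e^{\lambda/2}.$$
For $m\le M$, the exponent in Lemma 3 is thus at most
$$24M/\lambda+2000M^2/(K\lambda^2)\le0.44K\le\tfrac12\log I.$$
By Lemmas 2 and 3,
$$E\,\widehat t_m=t_m(G),\qquad\operatorname{Var}(\widehat t_m)\le I^{-1/2}\qquad(m\le M).\tag{9}$$

Because $\widehat G$ minimizes (3), the triangle inequality gives
$$\sum_{m\le M}\frac{\{t_m(\widehat G)-t_m(G)\}^2}{m^2}\le4\sum_{m\le M}\frac{\{\widehat t_m-t_m(G)\}^2}{m^2}.$$
Lemma 1 with $R=10$ now yields $E\,W_1(\widehat G,G)\le C/M+CI^{-1/4}$. Both terms are at most $C/(K\lambda)$, because $M\ge K\lambda/200$ and $K\lambda\le\log I\,\log(eI)$. ∎

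#### B.2 Proof of Corollary 1

A density on $[-1,1]$ has $B\ge1/2$. If $M=0$, the interval $[0,1]$ and the estimate $1/2$ therefore give the upper bounds.

For $M\ge1$, we use Selberg's polynomials (Montgomery, 1994, Chapter 1). For any arc $\mathcal A$ of the circle, there are real trigonometric polynomials $p^-\le1_{\mathcal A}\le p^+$ of degree at most $M$ such that
$$\frac1{2\pi}\int_0^{2\pi}|p^\pm-1_{\mathcal A}|=\frac1{M+1}.$$
Take $\mathcal A=\{\theta:\cos\theta<0\}$. By symmetrizing, we may write $p^\pm=\sum_{m=0}^Ma_m^\pm\cos m\theta$, where $|a_m^\pm|\le2$.

Put $F^\pm=\sum_ma_m^\pm t_m(G)$ and $\widehat F^\pm=\sum_ma_m^\pm\widehat t_m$, with $\widehat t_0=1$. Then $F^-\le P(\tau<0)\le F^+$. By (9), $\widehat F^\pm$ is unbiased for $F^\pm$, with standard deviation at most $\sigma=2MI^{-1/4}\le C/(K\lambda)$. By Chebyshev's inequality, the interval
$$\big[\widehat F^--\sigma\sqrt{2/\alpha},\ \widehat F^++\sigma\sqrt{2/\alpha}\big]$$
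has coverage at least $1-\alpha$.

If $G$ has density at most $B$, then $\arccos(\tau/10)$ has density at most $10B$. Hence $F^+-F^-\le20\pi B/(M+1)$. This proves (a), and $\widehat F^+$ attains the upper bound in (b).

For the lower bound, take $\bar P_0$ and $\bar P_1$ from Lemma 4, with $N\le CK\lambda$ as in B.1 and $h=1/(12N)$. Add $h(2O+O')$ to $\tau$, where $O$ is uniform on $\{-N,\dots,N\}$ and $O'$ is uniform on $[0,1)$, independently of each other and of everything else. This applies the same random transformation to both laws of $(Z,\boldsymbol\mu)$, so their distance does not increase. Both effect distributions now have density at most $1/\{h(2N+1)\}\le6$.

The interval $[0,h)$ has probability $1/(2N+1)$ under the first effect distribution and probability 0 under the second. Hence either $P(\tau<0)$ or $P(\tau<h)$ differs between them by at least $1/(4N+2)$. In the latter case, subtract $h$ from $\tau$. All potential means remain within $h(4N+2)\le1/2$ of $1/2$, so both distributions are admissible. The two-point bound completes the proof. ∎

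#### B.3 Proof of Theorem 2

*Part (a), lower bound.* The constant structure is a submodel, so Lemma 4 gives $\mathcal R\ge1/(16J)$.

For the other term, let $q=\lceil\log_2(2I)\rceil$ and $h=1/(2q)$. Let the $U_j/h$ be independent $\operatorname{Bin}(q,1/2)$ variables, and let $\tau(d')=0$ for $d'\ne d$. Independently, let $\tau(d)/h$ be $\operatorname{Bin}(q,1/2)$, conditioned either to be even or to be odd. The two effect distributions are at $W_1$ distance at least $h$.

At most one observed period involves $\tau(d)$. The two probability generating functions of $\mu_j/h$ in that period differ by
$$2\Big(\frac{1+x}2\Big)^q\Big(\frac{1-x}2\Big)^q=\frac{2(1-x^2)^q}{4^q}.$$
The total variation distance per cluster is thus at most $2^{-q}\le1/(2I)$. Hence $\mathcal R\ge h/4\ge c/\log I$.

*Part (a), upper bound.* Take an integer $M\ge1$ and a number $0<\Lambda\le M$, and put $h=\Lambda/M\le1$. For $0\le s\le\Lambda$, we have $0\le V_i(s)\le J\gamma$ and $EV_i(s)\le e^\Lambda$. By (4), the sample mean $\bar V(s)$ estimates $Ee^{-s\tau(d)}$ with mean absolute error at most
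$$\epsilon=e^\Lambda(1-\gamma e^{-\Lambda})^{J_d}+(J\gamma e^\Lambda/I)^{1/2}.$$
Let $\widehat G$ minimize $\sum_{q=1}^M|\int e^{-qhx}dG(x)-\bar V(qh)|$ over distributions on $[-1,1]$.

The map $x\mapsto\varphi(x)=(1-e^{-hx})/(2h)$ sends $[-1,1]$ into $[-1,1]$, and its derivative is at least $1/(2e)$. The function $T_m\{\varphi(x)\}$ is a polynomial of degree $m$ in $e^{-hx}$. By the recurrence $T_{m+1}(u)=2uT_m(u)-T_{m-1}(u)$, its coefficients have absolute sum at most $(3/h)^m$. Applying Lemma 1 to the images of $\widehat G$ and $G$ under $\varphi$ gives
$$E\,W_1(\widehat G,G)\le\frac CM+CM(3/h)^M\epsilon\le\frac CM\big\{1+(9M/\Lambda)^M\epsilon\big\}.$$
It remains to choose the parameters so that $(9M/\Lambda)^M\epsilon\le2$. Write $v=\log I$. By enlarging $C_d$, we may assume that $I$ exceeds a constant depending on $d$.

Suppose first that $J\le v^4$. Take $\gamma=1$, $\Lambda=1/v$ and $M=\lfloor\min\{J_d/4,\,v/(12\log v)\}\rfloor$. If $M=0$, then $J<4d$ and the claim is trivial. Otherwise,
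$$(9M/\Lambda)^M\epsilon\le v^{3M}\{e\,v^{-J_d}+(ev^4/I)^{1/2}\}\le e\,v^{-M}+I^{1/4}(ev^4/I)^{1/2}\le2.$$
This gives the stated bound, because $\log v\le C\log(ev/\log J)$ in this range.

Suppose next that $J>v^4$. Put $a=1/32$ and $u=v/\log J\ge1$. Take $\gamma=J^{-1/2}$, $\Lambda=a\log J$ and $M=\lceil av/\log(eu)\rceil$. For large $I$, we have $J_d\gamma e^{-\Lambda}\ge J^{1/2-a}/(2d)\ge v$. Therefore
$$\epsilon\le I^{a-1}+I^{(a-1/2)/2}\le2I^{-6a}.$$
Also $\Lambda\le M\le2av/\log(eu)$, so that $M/\Lambda\le2u$. Hence
$$(9M/\Lambda)^M\le\exp\{2av\log(18u)/\log(eu)\}\le I^{6a}.$$
This again gives the stated bound.

*Part (b).* Let $U_1,\dots,U_J$ be independent fair bits. In one model the treated outcome in period $j$ is $U_j$, and in another it is $1-U_j$. Both models have the period-specific structure. In both, the observed outcomes are independent fair bits under every sequence. The effect is 0 in the first model and $\pm1$ in the second, so the two targets are at distance 1. ∎

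#### B.4 Proof of Theorem 3

*Part (a).* The cohort design is the case $Y_{j1}=Y_{j2}=\mu_j$, so it suffices to treat the cross-sectional design.

- If $n\ge2$ and $m\le J-1$, let block $b$ consist of two outcomes from period $b$, for $b\le m$. Put $z_t=t+1$.
- If $n=1$ and $2m\le J$, use the outcomes from the periods $\{1\},\{2,3\},\dots,\{2m-2,2m-1\}$ as blocks. Put $z_0=1$ and $z_t=2t$ for $t\ge1$.

In both cases, sequence $z_t$ leaves exactly the first $t$ blocks untreated. Let $\boldsymbol Y$ be the vector of selected outcomes. Given $\boldsymbol W$ and $Z=z_t$, its entries are independent, and its mean is the vector $y^{(t)}$ of Lemma 7. Since $f_t$ is multi-affine, $f_t(\boldsymbol Y)$ has conditional mean $f_t(y^{(t)})$. Therefore
$$E\Big[J\sum_{t=0}^m1\{Z=z_t\}f_t(\boldsymbol Y)\,\Big|\,\boldsymbol W\Big]=\tau^m.$$

*Part (b).* Condition a $\operatorname{Bin}(q,1/2)$ variable to be even, or to be odd. The two $m$th moments differ by $2^{1-q}\sum_x(-1)^x\binom qxx^m$. Up to sign, the sum counts the surjections from $m$ points onto $q$ points, so it is nonzero for every $m\ge q$.

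With $q=J$, the construction in Lemma 4 based on fair bits needs no truncation. It gives identical laws of the data, in both designs, and different values of $E(\tau^m)$ for every $m\ge J$.

Now let $n=1$ and let the outcomes be binary. Put $z^*=\lceil J/2\rceil$ and $U_j=1/2-\tau1\{j\ge z^*\}$, with $|\tau|\le1/2$. Under sequence $z$, exactly $|z-z^*|\le\lfloor J/2\rfloor$ of the means depend on $\tau$, each of them affinely. The probability of any outcome pattern given $\tau$ is thus a polynomial of degree at most $\lfloor J/2\rfloor$.

Take $q=\lfloor J/2\rfloor+1$, and let $2q\tau$ have either of the two conditioned binomial laws. Their moments of order less than $q$ agree, so the data have the same law. Every moment of order at least $q$ differs. ∎
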